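# Worst-Case Guessing Advantage under Differential Privacy Is PSPACE-Complete for Boolean Goals over Independent Uniform Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laud and Pankova give formulas for an $\epsilon$ of differential privacy that bounds the attacker's advantage, when the attacker's goal is a Boolean expression over guesses of independent attributes. We show that no efficiently computable formula of this kind is tight unless P = PSPACE. The advantage is taken in the worst case over mechanisms and outputs. Given a goal and $\epsilon$, it is PSPACE-hard to tell whether this advantage is almost $0$ or almost $1$. This holds for the $\ell_\infty$ metric, identically distributed uniform attributes with a common precision, and goals that are an AND of ORs of at most two attributes. For the standard metric on independent fair bits, it holds with general Boolean goals and logarithmic $\epsilon$. In both settings, the advantage can be computed to exponential accuracy in polynomial space.

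## 1 Introduction

The parameter $\epsilon$ of differential privacy (DP) is hard to explain to a data owner. It is easier to say that no released answer changes the attacker's chance of success by more than $\delta$. Laud and Pankova [1] convert such a *guessing advantage* $\delta$ into a sufficient $\epsilon$. Their attacker guesses independent attributes within some precision, and the guesses are combined by AND and OR.

A sufficient $\epsilon$ may be much smaller than necessary, and the difference is paid for in noise. In the example of Sec. 7, the basic bound of [1] loses a factor of about six. We would therefore like to compute the largest safe $\epsilon$. The formulas of [1] only need the prior weights of a few explicit sets, so one may hope that a better choice of sets is enough.

In this paper, we show that the tight conversion is PSPACE-complete. Take $n$ independent uniform attributes with the same range and precision, the $\ell_\infty$ metric of [1], and a list of sets of at most two attributes. The attacker wins by guessing at least one attribute from each set. For every fixed $c\in(0,1)$, it is PSPACE-hard to distinguish a worst-case advantage of at least $1-2^{-n^{1-c}}$ from one of at most $2^{-n^{1-c}}$. It is also PSPACE-hard to find the largest safe $\epsilon$ within a factor $1+n^{-c}$ (Theorem 1). Since [1] counts both increases and decreases of the probability as advantage, the result extends to its OR-of-AND goals.

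The same gap in advantage holds for standard DP on fair bits, with general goals and $\epsilon=O(\log n)$ (Theorem 2). A polynomial-space algorithm matches both lower bounds (Theorem 3). Thus even an oracle for prior weights of Boolean events does not give an efficient tight conversion, unless $\mathrm{PSPACE}=\mathrm{P}^{\#\mathrm{P}}$.

## 2 Related Work

DP is due to Dwork et al. [2], and its version for general metrics was developed in [3]. Lee and Clifton [4] proposed to choose $\epsilon$ by comparing prior and posterior beliefs. We take the attacker model from [1], which extends this to arbitrary mechanisms and Boolean goals.

Later work bounds reconstruction and attribute inference for one record [5,6,7], and the number of successes over many independent records [8,9]. Swanberg et al. [9] leave open success criteria that are not sums over records. Theorem 2 shows that tight per-output bounds for general Boolean criteria are intractable. Ghosh and Kleinberg [10] optimize over the likelihood of one output, as we do, and find a closed form for guessing one bit under positively affiliated priors.

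Closest to our result are the complexity bounds for other privacy questions. Optimal composition of DP is #P-complete [11]. Verifying DP is $\mathrm{coNP}^{\#\mathrm{P}}$-complete for loop-free programs [12] and PSPACE-complete for Boolean programs with loops [13]. In the last case the input itself describes an exponentially long computation. Our input contains no program and no correlations. We are not aware of an earlier classification of this problem.

The reduction uses the interactive proof for PSPACE [14,15] in Shen's form [16], together with its unambiguity [17]. Interactive proofs were used for PSPACE-hardness of approximation in [18], and solution graphs of constraint systems were used to encode computations in [19]. The conflict graph in Sec. 4.3 is a blown-up version of the usual one [20]. Sec. 3.2 adapts Herbst's tilting argument and the Margulis–Russo formula. The algorithm combines the standard encoding of integer levels as a closure problem [21] with parallel bipartite matching [22].

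## 3 Guessing Advantage and Graph Density

### 3.1 Definition of the Worst-Case Advantage

The input $x=(x_1,\ldots,x_n)$ is uniform on a space $X$. For *continuous data*, $X$ is a product of bounded intervals with the $\ell_\infty$ metric. For *discrete data*, $X=\{0,1\}^n$ with the Hamming metric.

**Definition 1 (Differential privacy).** A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(x)\in Y]\le e^{\epsilon d(x,x')}\Pr[\mathcal M(x')\in Y]$ for all $x,x'\in X$ and all sets $Y$ of outputs.

Let $t_i$ be the actual value of attribute $i$ and $r_i$ its precision. Let $b_i$ be the condition $|x_i-t_i|\le r_i$. A Boolean expression over $b_1,\ldots,b_n$ defines the *goal* $A\subseteq X$, the set of winning guesses.

**Definition 2 (Worst-case advantage).** Let
$$\mathrm{Adv}(A,\epsilon)=\sup\big|\Pr[x\in A\mid \mathcal M(x)\in Y]-\Pr[x\in A]\big|,$$
over all $\epsilon$-DP mechanisms and all $Y$ of positive probability. The largest safe epsilon is $\epsilon^*(A,\delta)=\sup\{\epsilon:\mathrm{Adv}(A,\epsilon)\le\delta\}$.

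Call $f:X\to(0,\infty)$ an *$\epsilon$-likelihood* if $\ln f$ is $\epsilon$-Lipschitz. Put
$$\theta(A,\epsilon)=\sup_f\frac{\int_A f}{\int_X f},$$
with sums in the discrete case.

The function $\Pr[\mathcal M(x)\in Y]$ is an $\epsilon$-likelihood. Conversely, scale an $\epsilon$-likelihood so that $f\le1/2$. If $f(x)\le f(x')$, then $\frac{1-f(x)}{1-f(x')}\le\frac{f(x')}{f(x)}$. Hence releasing a bit that equals $1$ with probability $f(x)$ is $\epsilon$-DP. So $\theta$ is the supremum of the posterior, already over single outputs. With $p=\Pr[x\in A]$,
$$\mathrm{Adv}(A,\epsilon)=\max\{\theta(A,\epsilon)-p,\ \theta(X\setminus A,\epsilon)-(1-p)\}.\tag{1}$$
In particular, $\theta(A,\epsilon)-p\le\mathrm{Adv}(A,\epsilon)\le\theta(A,\epsilon)$.

**Definition 3 (Density).** For a vertex set $U$ of a multigraph $G$, let $e(U)$ count the edges inside $U$, each loop once. The density of $G$ is $\rho(G)=\max_{U\neq\emptyset}e(U)/|U|$.

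By the max-flow min-cut theorem, $\rho(G)\le\rho$ if and only if every edge can be split between its ends so that no vertex gets a total *load* above $\rho$.

### 3.2 From Density to Epsilon

Let $x_i$ be uniform on $[-2,2]$, with $t_i=0$ and $r_i=1$. We may work with $u_i=|x_i|$, which is uniform on $[0,2]$. Indeed, summing a likelihood over all sign changes gives a likelihood in $u$ with the same posterior, and a likelihood in $u$ is also one in $x$.

Let $\Gamma$ be a graph on $N$ attributes, with loops allowed. Its goal is
$$\bigwedge_{\{i,j\}\in\Gamma}(b_i\vee b_j).$$
The goal holds exactly when the set $T(u)=\{i:u_i>1\}$ of missed attributes is independent in $\Gamma$. Let $\mathcal I$ be the family of independent sets. We view it as an induced subgraph of the $N$-cube, where two sets are adjacent if they differ in one element.

Let $A_k$ be the goal of $k$ disjoint copies of $\Gamma$, and let $0<\gamma\le1$. We bound $\theta(A_k,\epsilon)$ from both sides.

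*Small epsilon.* Put $h=N-2\rho(\mathcal I)$ and assume $\epsilon\le k(h-\gamma)$. We first derive two facts about any probability density $F$ on $[0,2]^{kN}$ that is an $\epsilon'$-likelihood, where $\epsilon'=k(h-\gamma/2)$. The dual of $\ell_\infty$ is $\ell_1$, so $\sum_i\int|\partial_iF|\le\epsilon'$.

Let $\pi(T)$ be the probability of $T(u)=T$ under $F$. For $i\notin T$, the difference $|\pi(T\cup\{i\})-\pi(T)|$ is at most the integral of $|\partial_iF|$ over these two unit cells. So these differences sum to at most $\epsilon'$ over all edges of the $kN$-cube.

Any family $E$ in the $N$-cube has $e(E)\le\rho(\mathcal I)|E|+N|E\setminus\mathcal I|$. The number of edges leaving it is therefore
$$N|E|-2e(E)\ge h|E|-2N|E\setminus\mathcal I|.$$
Apply this to the level sets of $\pi$ in one copy, with the missed sets of the other copies fixed. Integrate over the level, and sum over the fixed sets and the copies. If $B$ counts the copies whose goal fails, we get $\epsilon'\ge kh-2N\,\mathbf E_F[B]$, that is,
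$$\mathbf E_F[B]\ge\frac{\gamma k}{4N}.\tag{2}$$

Next, put $\tau=\gamma/(16N^2)$, and let $C$ count the attributes with $1<u_i\le1+\tau$. On each line in direction $i$ we have $\max F\le\frac12\int F\,du_i+\int|\partial_iF|\,du_i$. Since $\epsilon'\le kN$,
$$\mathbf E_F[C]\le\tau\left(\frac{kN}2+\epsilon'\right)\le\frac{\gamma k}{8N}.\tag{3}$$

Now let $f$ be any $\epsilon$-likelihood. Let $u^j$ be the attributes of copy $j$, and define
$$W(u)=\sum_{j=1}^k\min\{1,\ d(u^j,A_1)/\tau\}.$$
This function is $(k/\tau)$-Lipschitz and vanishes on $A_k$. A failing copy at distance less than $\tau$ from $A_1$ has an attribute in $(1,1+\tau]$, because $\mathcal I$ is closed under subsets. Hence $B\le W+C$.

The density $F\propto fe^{-\gamma\tau W/2}$ is an $\epsilon'$-likelihood, so (2) and (3) give $\mathbf E_F[W]\ge\gamma k/(8N)$. By Jensen's inequality,
$$\frac{\int f}{\int_{A_k}f}\ \ge\ \frac{\int f}{\int fe^{-\gamma\tau W/2}}\ =\ \mathbf E_F\big[e^{\gamma\tau W/2}\big]\ \ge\ \exp\frac{\gamma^3k}{256N^3}.$$

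*Large epsilon.* Assume that independent sets have size at most $\alpha$, where $N\ge4\alpha^2$. Let $E\subseteq\mathcal I$ be nonempty and closed under subsets. Then $e(E)=\sum_{T\in E}|T|$, so $h_E=N-2e(E)/|E|$ is the mean of $N-2|T|$ over $E$. It lies in $[0,N]$. Assume $\epsilon\ge k(h_E+\gamma)$.

Consider the query
$$q(u)=\min\big\{s\in[-1,1]:\ \text{in every copy, }\{i:u_i>1+s\}\in E\big\}.$$
It is $1$-Lipschitz, and $q(u)\le0$ implies $u\in A_k$. We use the likelihood $f=e^{-\epsilon q}$. For $s\in[-1,1]$,
$$\Pr[q\le s]=p_0\,\mu(s)^k,\qquad \mu(s)=\frac1{|E|}\sum_{T\in E}(1-s)^{|T|}(1+s)^{N-|T|},$$
where $p_0=\Pr[q\le0]$.

For $0\le s\le1$ we have $1+s\le e^{s-s^2/4}$ and $1-s\le e^{-s}$. The values $N-2|T|$ lie in an interval of length $2\alpha$, so Hoeffding's lemma gives
$$\mu(s)\le\exp\left(-\frac{(N-\alpha)s^2}4+h_Es+\frac{\alpha^2s^2}2\right)\le e^{h_Es}.$$
Thus $\Pr[q\le s]\le p_0e^{kh_Es}$ for all $s\ge0$, and
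$$\mathbf E[f\cdot1_{q>0}]\le\int_0^\infty\epsilon e^{-\epsilon s}\Pr[q\le s]\,ds\le\frac{p_0\,\epsilon}{\epsilon-kh_E}\le\frac{2N}\gamma\,p_0.$$

For the total weight, take $s=\gamma/(2N)$. Jensen's inequality and $\ln(1\pm s)\ge\pm s-s^2$ give $\mu(-s)\ge e^{-h_Es-Ns^2}$. Hence
$$\mathbf E[f]\ge e^{\epsilon s}\Pr[q\le-s]\ge p_0\,e^{\gamma^2k/(4N)}.$$
The ratio of the last two bounds controls the posterior of $q>0$. We have proved the following.

**Lemma 1.** *Let $\Gamma$ have $N$ vertices and no independent set larger than $\sqrt N/2$. Let $0<\gamma\le1$.*

*(a) If $\epsilon\le k(N-2\rho(\mathcal I)-\gamma)$, then $\theta(A_k,\epsilon)\le e^{-\gamma^3k/(256N^3)}$.*

*(b) If $E\subseteq\mathcal I$ is nonempty and closed under subsets, and $\epsilon\ge k(N-2e(E)/|E|+\gamma)$, then $\theta(A_k,\epsilon)\ge1-\frac{2N}{\gamma}e^{-\gamma^2k/(4N)}$.*

## 4 Hardness for Continuous Data

By Lemma 1, we need an inverse polynomial gap in the density of $\mathcal I$. We obtain it in three steps. Throughout, "polynomial" refers to the length of a quantified Boolean formula $\Psi$ whose truth we want to decide.

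### 4.1 From Quantified Formulas to Dense Subgraphs

Let $\Psi$ be in prenex form, with a CNF matrix whose clauses have at most three literals. We may assume that each variable occurs at most five times. To arrange this, replace its occurrences by fresh copies, chain them to it by equivalences, and quantify the copies existentially in the innermost position.

*The interactive proof.* We recall the construction of [16] over a prime field $\mathbb F$ with $D$ elements. Write each clause as the polynomial $1-\prod(1-\text{literal})$. Starting from the constant $1$, multiply in the clauses one at a time. Then repeatedly linearize every variable and eliminate the innermost quantifier.

Each of the latter operations acts on one variable $y$. If $a$ and $b$ are the restrictions of the current polynomial to $y=0$ and $y=1$, the operation returns $(1-y)a+yb$ for linearization, $ab$ for $\forall$, and $a+b-ab$ for $\exists$. Number the resulting polynomials backwards, as $P_m=1,P_{m-1},\ldots,P_0$. All individual degrees are at most $5$, and the constant $P_0$ is the truth value of $\Psi$. We choose $10m\le D\le20m$.

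A sequence of challenges $s=(s_1,\ldots,s_m)\in\mathbb F^m$ defines points $y^0=0,y^1,\ldots,y^m$. If the operation from $P_j$ to $P_{j-1}$ acts on a variable, then $y^j$ is $y^{j-1}$ with that variable set to $s_j$. Otherwise $y^j=y^{j-1}$.

Let $g_j^*$ be $P_j(y^j)$, viewed as a polynomial in $s_j$. It has degree at most $5$ and is determined by $s_1,\ldots,s_{j-1}$. Each operation expresses $P_{j-1}(y^{j-1})$ through $g_j^*(0)$, $g_j^*(1)$ and at most three coordinates of $y^{j-1}$. So there are explicit functions $V_j(g,s)$, each reading at most three of $s_1,\ldots,s_{j-1}$, such that
$$V_1(g_1^*,s)=P_0,\qquad V_{j+1}(g_{j+1}^*,s)=g_j^*(s_j),\qquad g_m^*=1.\tag{4}$$

*The multigraph.* The vertices of $G$ are all *states* $(j;g_1,\ldots,g_m;s_1,\ldots,s_m)$. Here $j\in\{1,\ldots,m\}$ is the *level*, and the $g_i$ are arbitrary polynomials of degree at most $5$.

A state of level $j$ is *honest* if $g_j=g_j^*$. It is *active* if $V_j(g_j,s)=g_{j-1}(s_{j-1})$, where the right side means $1$ for $j=1$. Every edge has an owner:

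1. An active state of level $j>1$ owns $D$ *upward edges*. They lead to the states obtained by setting the level to $j-1$, setting $g_j$ to $0$, and setting $s_{j-1}$ to each element of $\mathbb F$.
2. An active state of level $1$ owns $D$ loops.
3. A state of level $m$ with $g_m=1$ owns one *extra loop*.

*True formulas.* Take the states $(j;g_1^*,\ldots,g_j^*,0,\ldots,0;s)$ for all $j$ and $s$. They are active by (4). Their upward edges stay inside this set, since $g_1^*,\ldots,g_{j-1}^*$ do not depend on $s_{j-1}$. A fraction $1/m$ of them has the extra loop. Hence $\rho(G)\ge D+1/m$.

*False formulas.* Give every edge to its owner, except that an honest state passes $1/D$ of each of its upward edges to the other end.

Consider a state of level $j<m$. For each value of $s_j$, at most one honest state of level $j+1$ has an edge to it. By (4), that state is active only if $g_j(s_j)=g_j^*(s_j)$. Two different polynomials of degree at most $5$ agree in at most five points. So our state receives at most $1$ if it is honest, and at most $5/D$ otherwise. The same bounds hold at level $m$ if we count the extra loop as received.

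An inactive state now has load at most $1$. An active dishonest state has load at most $D+5/D$. An active honest state cannot have level $1$, because $P_0=0$. It therefore passes on a total of $1$ and has load at most $D$. This gives the following gap.

**Lemma 2.** *If $\Psi$ is true, then $\rho(G)\ge D+\frac1m$. If $\Psi$ is false, then $\rho(G)\le D+\frac1{2m}$.*

### 4.2 From Dense Subgraphs to Binary Constraints

A state consists of $2m+1$ components, each with polynomially many values. An edge reads or changes at most seven of them: the level, two polynomials and four challenges.

So $G$ is described by a polynomial list of *rules*. A rule names seven components and gives their old and new values. It produces one edge for each assignment to the other components. Rules may repeat, and shorter ones are padded by enumerating the values of unchanged components.

We now build a system of constraints on pairs of variables. Its *solution graph* $H$ joins two solutions if they differ in exactly one variable.

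*Variables.* Each component has two *copies*. Each rule $R$ has two private *flags*, whose only ordinary value is $\bot$. The *list* of $R$ has positions $0,\ldots,15$. The flags are at positions $0$ and $15$. The fourteen copies of its components are in between, with the two copies of each component next to each other.

Besides its ordinary values, a variable may take the *tag* $R$ of any rule whose list contains it. Finally, there is one *pointer*, with values $\bot$ and $(R,i)$ for $0\le i\le15$.

*Constraints.* Each of the following only forbids pairs of values.

1. Two untagged copies of the same component are equal.
2. Any two tagged variables have the same tag $R$ and are consecutive in the list of $R$.
3. If position $i$ of $R$ has tag $R$, then the untagged copies later in the list have the old values of $R$, and those earlier have the new values.
4. If the pointer is $(R,i)$, then position $i$ of $R$ has tag $R$. If the pointer is $\bot$, then no copy is tagged.

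*Solutions.* The solutions without tags are the states. A solution with tags determines a rule and the components outside it, and hence an edge of $G$. It is then specified by its tagged positions and its pointer. There are exactly $48$ possibilities:
$$(\{0\},\bot),\ (\{0\},0),\ (\{0,1\},0),\ (\{0,1\},1),\ (\{1\},1),\ \ldots,\ (\{15\},15),\ (\{15\},\bot).$$
In this order they form a path in $H$ between the two ends of the edge.

There are no other adjacencies. A change of the pointer keeps the tagged positions, and these allow at most two pointer values, which are consecutive above. If the pointer stays at $(R,i)$, the variables outside the list cannot change singly. The only moves are then between the tagged sets $\{i\}$ and $\{i,i\pm1\}$. If the pointer stays at $\bot$, no copy can change, and at most one flag is tagged. The only moves are then between a state and the end of an incident path.

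These cases also show:

$(*)$ Once all variables but one are fixed, at most two solutions remain.

Thus $H$ is $G$ with every edge subdivided into $49$ edges. Suppose a vertex set of $H$ contains $a$ states, $b$ complete paths with their ends, and $z$ further vertices. It has $a+48b+z$ vertices and at most $49b+z$ edges, where $b\le\rho(G)a$. Since $\rho(G)\ge1$, the best choice is a subdivided densest subgraph of $G$. So
$$\rho(H)=\frac{49\rho(G)}{1+48\rho(G)}.$$
The right side increases with derivative $49/(1+48\rho(G))^2$, so the gap of Lemma 2 remains inverse polynomial.

**Lemma 3.** *From $\Psi$ we can compute in polynomial time a system of binary constraints satisfying $(*)$, and rationals $1<\rho_0<\rho_1<49/48$ with inverse polynomial difference. If $\Psi$ is true, then $\rho(H)\ge\rho_1$. If $\Psi$ is false, then $\rho(H)\le\rho_0$.*

### 4.3 From Binary Constraints to Pairs of Attributes

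Let the system have $v$ variables. For each variable $i$ and value $a$, create a block $L_{i,a}$ of $w$ attributes. The graph $\Gamma$ joins two blocks completely if they belong to the same variable or to a forbidden pair of values. Put $\xi=1/(2^w-1)$, and assume $\eta:=v\xi\le1$.

An independent set $T$ defines a partial assignment with no forbidden pair. Variable $i$ has value $a$ if $T$ meets $L_{i,a}$, and it is *unset* if $T$ meets none of its blocks.

*Lower bound.* Let $U$ be a densest set in $H$. Let $E$ consist of all subsets of $\bigcup_iL_{i,\sigma_i}$, for $\sigma\in U$. Then $|E|\le|U|2^{vw}$, and every member of $E$ has at least $vw$ neighbours in $E$.

For each edge $\sigma\sigma'$ inside $U$, there are $(2^w-1)^{v-1}$ sets whose partial assignment is the common part of $\sigma$ and $\sigma'$. These have at least $vw+w$ neighbours. By $(*)$, different edges give different sets. Using $\rho(H)\le v$, we get
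$$\frac{e(E)}{|E|}\ge\frac w2\left(v+\xi\rho(H)(1-2^{-w})^v\right)\ge\frac w2\left(v+\xi\rho(H)-v^2\xi^2\right).$$

*Upper bound.* Any family $\mathcal F$ in a $w$-cube satisfies
$$e(\mathcal F)\le\frac w2|\mathcal F|\qquad\text{and}\qquad e(\mathcal F)\le\frac w2(1+\xi)\,|\mathcal F\setminus\{\emptyset\}|.$$
The second bound is an equality for the full cube. Any other nonempty family has $e(\mathcal F)\le\frac w2(|\mathcal F|-1)$, because the cube is $w$-edge-connected. Mixing the two bounds with a weight $\beta\in[0,1]$ gives
$$e(\mathcal F)\le\frac w2\Big((1-\beta)\,1_{\emptyset\in\mathcal F}+(1+\beta\xi)\,|\mathcal F\setminus\{\emptyset\}|\Big).\tag{5}$$

Split the edges of $H$ with loads at most $\rho(H)$. By $(*)$, a solution $\sigma$ has at most one edge that changes variable $i$. Let $\lambda(\sigma,i)$ be its share of that edge, or $0$ if there is none.

Now take any $E\subseteq\mathcal I$. Each edge inside $E$ lies in exactly one cube $\{T_0\cup S:S\subseteq L_{i,a}\}$ contained in $\mathcal I$, where $T_0$ leaves $i$ unset. Apply (5) to the part of $E$ in each such cube. If $T_0$ and the value $a$ define a full solution $\sigma$, use $\beta=\eta+(1-\eta)\lambda(\sigma,i)$. Otherwise use $\beta=1$.

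We add up the terms of (5) that belong to one set $T\in E$, in units of $w/2$. A variable that has a value contributes $1+\beta\xi$. An unset variable contributes $\sum_a(1-\beta)$. This sum is $0$ if another variable is also unset. Otherwise it runs over at most two solutions, and if there are two, their shares add up to $1$. In all cases it is at most $1-\eta$.

So a set with an unset variable contributes at most $v+v\xi-\eta=v$. A set that defines a solution contributes at most $v+\xi(v\eta+\rho(H))$. The two bounds nearly match.

**Lemma 4.** *We have $\rho(\mathcal I)\le\frac w2(v+\xi\rho(H)+v^2\xi^2)$. Some nonempty $E\subseteq\mathcal I$, closed under subsets, has $e(E)/|E|\ge\frac w2(v+\xi\rho(H)-v^2\xi^2)$.*

### 4.4 Combinations of AND-events and OR-events

Take the smallest $w$ with $v^2\xi\le(\rho_1-\rho_0)/4$. Then $2^w$ is polynomial. Put
$$\rho_1'=\frac w2(v+\xi\rho_1-v^2\xi^2),\qquad\rho_0'=\frac w2(v+\xi\rho_0+v^2\xi^2).$$
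We have $\rho_1'-\rho_0'\ge w\xi(\rho_1-\rho_0)/4$, so $\gamma=\min\{1,(\rho_1'-\rho_0')/2\}$ is inverse polynomial.

Add vertices with loops to $\Gamma$, at least one, until it has $N\ge4(vw)^2$ vertices. This does not change $\mathcal I$, whose members have size at most $vw$, so Lemma 1 applies. Take $k$ copies, with $n=kN$ attributes in total, and set
$$\epsilon=k(N-2\rho_1'+\gamma).$$

The loops make the prior of $A_k$ at most $2^{-k}$. If $\Psi$ is true, Lemma 1(b) applies at $\epsilon$. If $\Psi$ is false, Lemma 1(a) applies up to $\epsilon+2\gamma k\ge(1+\gamma/N)\epsilon$. Given $c\in(0,1)$, let $k$ be a sufficiently large fixed power of $\lceil N/\gamma\rceil$. Then $\gamma/N\ge n^{-c}$, and the prior and both error terms of Lemma 1 are at most $\frac12\,2^{-n^{1-c}}$.

Finally, consider the goal $\bigvee_{\{i,j\}}(b_i\wedge b_j)$ over the same edges. The isometry $u_i\mapsto2-u_i$ maps its complement to $A_k$, up to a null set. By (1), it has the same advantage. Here the large change is a decrease of the probability. This completes the proof of our main result.

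**Theorem 1.** *Fix $c\in(0,1)$. Let $n$ independent attributes be uniform on $[-2,2]$, with $t_i=0$, $r_i=1$ and the $\ell_\infty$ metric. Given a rational $\epsilon$ and a goal $A$ that is an AND of ORs of at most two $b_i$, it is PSPACE-hard to distinguish*
$$\mathrm{Adv}(A,\epsilon)\ge1-2^{-n^{1-c}}\qquad\text{from}\qquad\mathrm{Adv}\big(A,(1+n^{-c})\epsilon\big)\le2^{-n^{1-c}}.$$
*The same holds for goals that are an OR of ANDs of at most two $b_i$.*

Fix $\delta\in(0,1)$. For large $n$, the first case gives $\epsilon^*(A,\delta)\le\epsilon$, and the second gives $\epsilon^*(A,\delta)\ge(1+n^{-c})\epsilon$. Using the theorem with $c/2$, we see that approximating $\epsilon^*$ within a factor $1+n^{-c}$ is PSPACE-hard.

## 5 Hardness for Discrete Data

Lemma 3 also applies to standard DP. Let $b_i$ be the condition $x_i=1$. Encode a solution of the constraint system with one bit for each pair of a variable and a value. Let $S\subseteq\{0,1\}^N$ be the set of encodings, all of which have weight $v$.

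No two members of $S$ are adjacent in the cube. By $(*)$, any other string has at most two neighbours in $S$. Two encodings have two common neighbours if they are adjacent in $H$, and none otherwise. So a set $U\subseteq S$ has exactly $N|U|-2e(U)$ neighbours, where $e(U)$ is counted in $H$.

Put $\gamma=\rho_1-\rho_0$. Choose an integer $\epsilon$ such that $\Lambda=e^\epsilon$ is polynomial and at least $N^2/\gamma$. We claim that
$$\frac{N-2\rho(H)}\Lambda\ \le\ \inf_f\frac{\sum_{x\notin S}f(x)}{\sum_{x\in S}f(x)}\ \le\ \frac{N-2\rho(H)+\gamma}\Lambda.\tag{6}$$
For the left side, $f$ at a string outside $S$ is at least $1/\Lambda$ times its largest value at a neighbour in $S$. We sum this and apply the neighbour count to the level sets of $f$ in $S$. For the right side, take $f(x)=\Lambda^{-d(x,U)}$ with $U$ densest in $H$. The strings at distance at least two from $U$ contribute at most $|U|\sum_{j\ge2}\binom Nj\Lambda^{-j}\le|U|N^2/\Lambda^2\le|U|\gamma/\Lambda$.

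Define
$$\theta_0=\left(1+\frac{N-2\rho_0}{\Lambda}\right)^{-1},\qquad\theta_1=\left(1+\frac{N-2\rho_1+\gamma}{\Lambda}\right)^{-1}.$$
By (6), some likelihood gives $S$ posterior at least $\theta_1$ if $\Psi$ is true, and $\theta(S,\epsilon)\le\theta_0$ if $\Psi$ is false. Also $\theta_0\ge1/2$ and $\theta_1-\theta_0\ge\gamma/(4\Lambda)$.

Choose a rational $\vartheta$ in the middle third of $[\theta_0,\theta_1]$. Take $k$ blocks of $N$ bits, and let the goal $A$ say that at least $\vartheta k$ blocks lie in $S$. Threshold functions have Boolean expressions that can be built in polynomial time, so $A$ does too.

If $\Psi$ is true, the product of the likelihoods above is an $\epsilon$-likelihood for the Hamming metric. Under its posterior, the blocks lie in $S$ independently, each with probability at least $\theta_1$.

If $\Psi$ is false, then under any posterior each block lies in $S$ with probability at most $\theta_0$, even given all other blocks. The count is then dominated by a binomial variable, as in [8,9]. Under the prior, the probability for a block is at most $1/2\le\theta_0$ in both cases.

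Hoeffding's inequality bounds each of these three error probabilities by $\exp(-2k(\gamma/(12\Lambda))^2)$. A sufficiently large polynomial $k$ gives the following.

**Theorem 2.** *Fix $c\in(0,1)$. Let the data be $n$ independent fair bits with the Hamming metric. Given an integer $\epsilon\le c\ln n$ and a goal $A$ as a Boolean expression, with negations allowed, it is PSPACE-hard to distinguish $\mathrm{Adv}(A,\epsilon)\ge1-2^{-n^{1-c}}$ from $\mathrm{Adv}(A,\epsilon)\le2^{-n^{1-c}}$.*

## 6 Computing the Advantage in Polynomial Space

After discretization, $\theta$ is the value of a linear program of exponential size, which by itself only gives exponential time. We reduce it to matching, and use the following result.

**Fact (Fenner, Gurjar and Thierauf [22]).** *Perfect matching in bipartite graphs with $V$ vertices is decided by uniform circuits of size $V^{O(\log V)}$ and depth $O(\log^2V)$, and hence in space polylogarithmic in $V$.*

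By adding dummy vertices, we can compute the size of a maximum matching in the same space.

Let $\epsilon>0$, the interval ends, and all $t_i,r_i$ be rationals given in binary. By (1), it suffices to compute $\theta(A,\epsilon)$ within $O(\eta)$, where $\eta=2^{-b}$.

*Discretization.* Choose a common denominator $M$ of the input numbers, large enough that $\Lambda=e^{\epsilon/M}\le1+\eta$. For discrete data, let $Z=X$. For continuous data, cut $X$ into cubes of side $1/M$ and let $Z$ be their centres. Each cube lies inside or outside $A$, up to a null set. A likelihood varies by a factor at most $\Lambda$ on a cube, and a Lipschitz function on $Z$ extends to $X$ with the same constant. So replacing $X$ by $Z$ changes $\theta$ by $O(\eta)$.

Scale $f$ so that $\max_Zf=1$. Choose $K$ such that $|Z|\Lambda^{-K}\le\eta$ and $\log\Lambda^K$ is polynomial. Put $l(z)=\min\{K,\lfloor-\log_\Lambda f(z)\rfloor\}$. All $Md(z,z')$ are integers, so
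$$|l(z)-l(z')|\le Md(z,z').\tag{7}$$
We have $f\le\Lambda^{-l}\le\Lambda f+\Lambda^{-K}$, so using $\Lambda^{-l}$ for $f$ changes the posterior by $O(\eta)$. Conversely, every $l:Z\to\{0,\ldots,K\}$ satisfying (7) gives an $\epsilon$-likelihood.

Let $a_j$ be an efficiently computed integer within $1$ of $\Lambda^{K-j}/\eta$. By binary search over a rational $\vartheta$, it remains to decide whether
$$\max_l\sum_{z\in Z}(1_A(z)-\vartheta)\,a_{l(z)}>0.\tag{8}$$

*Matching.* Create nodes $(z,j)$ for $1\le j\le K$, with weights $(1_A(z)-\vartheta)(a_j-a_{j-1})$. Say that $(z,j)$ *forces* $(z',j')$ if $j'\le j-Md(z,z')$. This relation is transitive. The sets closed under it are exactly the sets $\{(z,j):j\le l(z)\}$ with $l$ satisfying (7). The sum in (8) is the weight of this set plus the constant $a_0\sum_z(1_A(z)-\vartheta)$.

Scale the weights to integers. Replace each node by as many copies as the absolute value of its weight. Put positive copies on the left and negative ones on the right, and join them according to forcing.

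The largest weight of a closed set equals $\max_Q(|Q|-|\mathcal N(Q)|)$, where $Q$ ranges over sets of left vertices and $\mathcal N(Q)$ is the neighbourhood. In one direction, take the positive copies of a closed set. In the other, take the closure of $Q$. By the deficiency form of Hall's theorem, this maximum is the number of left vertices minus the size of a maximum matching.

The graph has $2^{\mathrm{poly}}$ vertices, and any entry of its adjacency matrix can be computed in polynomial space. We run the algorithm from the Fact and recompute entries when they are needed.

**Theorem 3.** *For continuous or discrete uniform data as in Sec. 3.1, any Boolean goal $A$, and rational parameters, $\mathrm{Adv}(A,\epsilon)$ can be computed within $2^{-b}$ in space polynomial in $b$ and the input length. Hence the promise problems of Theorems 1 and 2 are PSPACE-complete.*

## 7 Example

When $\Gamma$ is small, Lemma 1 gives the asymptotically best $\epsilon$. Consider a table with $k$ rows and four attributes per row, distributed as in Theorem 1. In every row, the attacker needs the first two attributes and at least one of the last two.

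For one row, $\mathcal I=\{\emptyset,\{3\},\{4\}\}$. Its density $2/3$ is attained by the whole family, so $N-2\rho(\mathcal I)=8/3$. For every fixed $\delta\in(0,1)$,
$$\epsilon^*(A_k,\delta)=\left(\tfrac83+o(1)\right)k.$$

The prior is $(3/16)^k$ and the diameter is $4$. The basic bound of [1, Sec. 3.2], which uses only these two numbers, allows $\epsilon\approx\frac k4\ln\frac{16}3\approx0.42k$.

The goal is also an OR of $2^k$ AND-events, and Lemma 1 gives each of them the threshold $3k$. At $\epsilon=2.8k$, the advantage tends to $0$ for every one of these events, and to $1$ for their union.

## 8 Conclusion

We have shown that the tight conversion between $\epsilon$ and worst-case guessing advantage is PSPACE-complete for Boolean goals over independent uniform attributes. Unless P = PSPACE, any efficient and sound conversion must report an advantage close to $1$ for some goals whose true advantage is close to $0$.

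Our results concern the worst mechanism and its worst output, which may be a rare one. They do not exclude approximating $\epsilon^*$ within a constant factor. For OR-of-AND goals, our proof uses the absolute value in the definition of advantage, and we leave open the complexity of the increase alone. We also leave open whether Theorem 2 holds for constant $\epsilon$.
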